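# Routing with Variable Supply in the Plane: A Nearly Tight Integrality Gap for Time Windows and an APX for Constant Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distance needed to collect the supply of $n$ sites in the Euclidean plane by daily routes from one depot, with unlimited fleet size and vehicle capacity. Our main result concerns supply that is available only during time windows. We prove that the standard set-covering relaxation has integrality gap $\Omega(\log\log n/(\log\log\log n)^2)$. This nearly matches the $O(\log\log n)$ upper bound known for arbitrary metrics. It is a lower bound for the relaxation and does not assert NP-hardness. In addition, we show that the gap is constant when every site produces at a constant rate into finite storage. For that case we give a polynomial-time constant-factor approximation of the average daily distance in the plane.

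## 1 Introduction

In the Maximum-Profit Routing Problem [1, 2], vehicles leave a depot, collect goods from sites in the plane during given time windows, and return. The profit is the quantity collected minus the distance travelled. Armaselu [1] lets the supply grow with time, seeks a constant-factor approximation (an APX), and leaves lower bounds open.

This paper concerns the cost side of the problem. All sites must be served, and the goal is to minimize the distance. We place no limit on the number or capacity of the vehicles, so the only remaining difficulty is to decide *when* to serve each site. We consider two kinds of supply.

- **Time windows.** Each site must be visited once during a given interval of days.
- **Constant rates.** Site $i$ fills its storage in $\tau_i$ days, and must be visited in every $\tau_i$ consecutive days.

If all sites are served on one day, this is the Euclidean Travelling Salesman Problem. That problem has an approximation scheme [5], and its usual relaxations have constant gap. We ask whether planar geometry still gives a constant gap when supply depends on time. The answer is no for time windows and yes for constant rates.

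### 1.1 Related work

Up to a factor of 2, the time-window problem is *Steiner tree cover over time*, the core of the inventory routing problem. Nagarajan and Shi [15] gave an $O(\log T/\log\log T)$-approximation for $T$ days. Bosman and Olver [9] improved this to $O(\log\log\min(n,T))$ in arbitrary metrics by rounding the relaxation. Recent work [14] still lists this as the best bound. We know of no published superconstant lower bound on the gap. On random instances, the set-covering relaxation of vehicle routing with time windows is asymptotically tight [11].

The constant-rate problem is the MIN-AVG replenishment problem with fixed turnover times of Bosman et al. [8]. They gave an $O(\log n)$-approximation in general metrics and a 2-approximation on trees, and asked for a constant factor. The rounding in [9] gives a doubly logarithmic factor when the horizon is written out explicitly.

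For the different objective of maximizing the reward of one vehicle with time windows, superconstant hardness is known in ultrametrics [17].

Several of our tools come from earlier work.

- Our basic point set follows the lower bounds for $\epsilon$-nets of Alon [3], Balogh and Solymosi [7], and Balogh and Samotij [6]. We need a stronger quantitative form, which we prove.
- The encoding in Lemma 1 is the hard-core container argument of Campos and Samotij [12].
- That a short curve is almost straight at most scales underlies the work of Jones [13] and of Alon and Azar [4].
- Section 5 adapts two standard stopping-time constructions: the decomposition of a curve into Lipschitz graphs, and the Whitney decomposition.

### 1.2 Challenges

First, routes in the plane can bend. For a constant-factor increase in length, a vehicle can zigzag between the routes we intend it to choose from. We force straightness by making one family of lines serve sites at many scales at once. The time windows make this possible.

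Second, a vehicle may use any straight line, including lines that play no role in our construction. The point set must resist all of them and still be small.

Third, with constant rates, one route can serve sites of many different frequencies. Paying for each frequency separately can lose a logarithmic factor.

### 1.3 Our contributions

Theorem 7 gives planar instances with time windows whose integrality gap is
$$\Omega\!\left(\frac{\log\log n}{(\log\log\log n)^2}\right).$$
Together with [9], it determines the worst-case gap in the plane as $(\log\log n)^{1-o(1)}$. So no rounding of this relaxation proves a constant ratio, even in the plane. Corollary 8 transfers the bound to continuous time, for unit-speed vehicles that do not wait en route.

Theorem 12 gives a constant gap and a polynomial-time constant-factor approximation for constant rates. This answers the MIN-AVG question of [8] for the plane.

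Both results concern distance. Neither gives an approximation ratio for profit.

Section 2 states the formulations. Section 3 constructs the sites of one window, and Section 4 combines many windows. Section 5 treats constant rates, and Section 6 concludes.

## 2 Preliminaries

A *route* is a closed polygon through the depot $D$ and some of the sites. Its Euclidean length is $\ell(r)$. Any number of routes may run on one day.

**Formulation 1 (time windows).** The days are $0,\dots,T-1$, and site $i$ has a window $[e_i,l_i]$. Let OPT be the minimum total length needed to visit every site on a day of its window. The set-covering relaxation is
$$\mathrm{LP}_1=\min\Big\{\sum_{t,r}\ell(r)z_{t,r}\;:\;\sum_{t\in[e_i,l_i]}\ \sum_{r\ni i}z_{t,r}\ge1\ \ \forall i,\quad z\ge0\Big\}.$$

**Formulation 2 (constant rates).** The horizon is infinite, and each $\tau_i$ is a positive integer. We minimize the long-run average length per day. The relaxation is
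$$\mathrm{LP}_2=\min\Big\{\sum_r\ell(r)z_r\;:\;\sum_{r\ni i}z_r\ge1/\tau_i\ \ \forall i,\quad z\ge0\Big\}.$$
Averaging over a long prefix shows that every feasible schedule has average length at least $\mathrm{LP}_2$.

We use two probabilistic facts. Let $Z$ contain each element of a finite set independently with probability $q$.

**(J)** *Janson's inequality* [16]. For a family $\mathcal E$ of sets, let $\mu=\sum_{e\in\mathcal E}q^{|e|}$ and $\Delta=\sum q^{|e\cup e'|}$. The latter sum is over ordered intersecting pairs, including $e=e'$. Then $Z$ contains no member of $\mathcal E$ with probability at most $\exp(-\mu^2/(2\Delta))$.

**(E)** If $\mathcal D$ is a nonempty family closed under taking subsets, then
$$-\ln\Pr[Z\in\mathcal D]\le \ln\frac1{1-q}\cdot\sum_v\Pr[Z\cup\{v\}\notin\mathcal D\mid Z\in\mathcal D].$$

Fact (E) is the subadditivity of entropy [10, Chapter 4]. The left side is the relative entropy of the conditioned law with respect to the product law. It is at most the sum over $v$ of the expected relative entropy of coordinate $v$ given the others. The latter is $\ln\frac1{1-q}$ when $v$ cannot be added, and 0 otherwise.

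## 3 One-window case

We construct a point set that lines cover cheaply in the fractional sense, but not in the integral sense. Let $M$ be a sufficiently large even integer, and put
$$N=M^{3M},\qquad H=2MN,\qquad \alpha=\frac1{40\ln M}.$$
The *main slopes* are $M+1,\dots,2M$. A *main line* is a line with a main slope. Asymptotic notation refers to $M\to\infty$.

### 3.1 A random subset of a grid

The *grid* is $\{0,\dots,N-1\}\times\{0,\dots,H-1\}$. For a main slope $b$ and $a\in\mathbb Z_H$, the *class* $(b,a)$ consists of the grid points with $y-bx\equiv a\pmod H$. Let $V$ be the set of all $MH$ classes.

Each class has $N$ points and lies on at most two lines of slope $b$. Each grid point lies in $M$ classes. Two distinct points share at most one class, since $|(b-b')(x-x')|<H$.

Let $X\subseteq V$ contain each class independently with probability $1/M$. A grid point is *rich* if at least $M/2$ of its classes belong to $X$.

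**Lemma 1.** Let $U$ be a fixed set containing at least half of the grid. The probability that $U$ has no rich point is at most $e^{-H/9}$.

**Proof.** Call $I\subseteq V$ *poor* if every point of $U$ lies in fewer than $M/2$ classes of $I$. We show that the poor sets are contained in a few sets that are noticeably smaller than $V$.

Put $q=M^{-5}$ and $\delta=M^{-3}$. Let $Z$ contain each class independently with probability $q$. For disjoint $S,C\subseteq V$ with $S$ poor, let $\Phi(S,C)$ be the probability of the event
$$Z\subseteq S\cup C\quad\text{and}\quad S\cup Z\text{ is poor}.$$
Call $v\in C$ *dangerous* if, conditioned on this event, $S\cup Z\cup\{v\}$ fails to be poor with probability at least $\delta$.

Given a poor set $I$, start with $S=\emptyset$ and $C=V$. While there is a dangerous class, remove the first one from $C$, and add it to $S$ if it belongs to $I$. Throughout, $S\subseteq I\subseteq S\cup C$.

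The value $\Phi$ never increases, and each addition to $S$ multiplies it by at most $1-\delta$. Also $\Phi\ge\Pr[Z=\emptyset]\ge e^{-2qMH}$. Hence
$$|S|\le 2qMH/\delta=2H/M.$$
The final $S$ determines the whole run. So there are at most $(eM^2/2)^{2H/M}=e^{o(H)}$ final pairs $(S,C)$.

We claim that $|C|\le\frac78|V|$ at the end. Since no class is dangerous, (E) applied on $C$ gives
$$-\ln\Pr[S\cup(Z\cap C)\text{ is poor}]\le 2q\delta MH=2qH/M^2.\tag{1}$$

Suppose $|C|>\frac78|V|$. An average grid point then has fewer than $M/8$ classes outside $C$. By Markov's inequality, at least $NH/4$ points of $U$ have at least $s=M/2$ classes in $C$. Choose $s$ such classes for each of these points, and apply (J) to the resulting sets.

We have $\mu\ge NHq^s/4$. Each set meets at most $sN$ others, each in a single class. Since $Nq^{s-1}\ge1$,
$$\Delta\le\mu(1+sNq^{s-1})\le\mu MNq^{s-1}.$$
So the left side of (1) is at least $qH/(8M)$, a contradiction.

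Thus every poor set lies in one of $e^{o(H)}$ sets, each of size at most $(\frac78+o(1))MH$. The probability that $X$ lies in one of them is at most $e^{-H/8+o(H)}$. ∎

**Lemma 2.** There is a choice of $X$ with $|X|\le2H$ whose set $P_0$ of rich points cannot be covered by at most $\alpha H$ main lines together with at most $H/M^2$ arbitrary lines.

**Proof.** A main line meets the grid within one class, so we may replace the main lines by classes. The number of ways to choose at most $\alpha H$ classes is at most $(eM/\alpha)^{\alpha H}\le e^{H/20}$.

A line meets the grid in one of at most $H^4$ subsets. Since $\ln H=O(M\ln M)$, the arbitrary lines contribute $e^{o(H)}$ choices.

Any such choice covers at most $\alpha HN+H^2/M^2\le NH/2$ grid points. Apply Lemma 1 to the uncovered points and take a union bound. The probability that some choice covers all rich points tends to 0. Finally, $|X|\le2H$ with probability at least $1/2$. ∎

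### 3.2 Making the other lines inefficient

Lemma 2 tolerates few lines of other slopes. We now arrange copies of $P_0$ so that such a line helps in at most two of them.

Let $G=2M^3$. A *word* $w$ assigns a value $w_b\in\{1,\dots,G\}$ to each main slope $b$. An *axis of slope $b$* is a set of $G$ words that agree in all coordinates other than $b$.

**Lemma 3.** There are integers $t_{b,j}\in[0,3G^{3M}]$ such that the points
$$c_w=\sum_b t_{b,w_b}\,(1,b)$$
are distinct, and three of them are collinear only if their words lie on one axis.

**Proof.** Regard the $t_{b,j}$ as variables. For distinct words $w,w',w''$, put $\xi_b=t_{b,w'_b}-t_{b,w_b}$ and $\eta_b=t_{b,w''_b}-t_{b,w_b}$. Then
$$\det(c_{w'}-c_w,\ c_{w''}-c_w)=\sum_{b<b'}(b'-b)(\xi_b\eta_{b'}-\xi_{b'}\eta_b).$$
Different pairs $b,b'$ involve different monomials. So if this polynomial is zero, then $\eta=\lambda\xi$ for a nonzero rational function $\lambda$.

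Suppose the common support of $\xi$ and $\eta$ has two indices. Then $\lambda$ can be written in either of two disjoint sets of variables, so it is constant. Comparing coefficients gives $\lambda=1$ and $w'=w''$, a contradiction. Hence the support has one index, and the words lie on one axis.

Multiply the determinants of all triples not on an axis and the differences of the abscissas of all pairs. The product is a nonzero polynomial of degree at most $3G^{3M}$. It is therefore nonzero at some integer point in the stated range. ∎

The coordinates of the $c_w$ lie in $[0,J]$, where $J=6M^2G^{3M}$. Put
$$\Gamma=10JH^2,\qquad K=20M\Gamma J,\qquad F=HG^{M-1},\qquad P=\bigcup_w(P_0+\Gamma c_w).$$
Then $P\subseteq[0,K/(10M)]^2$, $|P|\le K$, and $K=M^{\Theta(M)}$. A *cluster* is a translate $P+Kz$ with $z\in\mathbb Z^2$.

**Lemma 4.**

(a) There are sets $Y_b\subseteq\mathbb Z$ with $\sum_b|Y_b|\le4F$ such that every $(x,y)\in P$ satisfies $y-bx\in Y_b$ for at least $M/2$ main slopes $b$.

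(b) If $\sigma$ segments of total length $\lambda$ cover $\nu$ clusters, then
$$\sigma+\frac{2\lambda}{MK}\ge\alpha F\nu .$$

**Proof.** (a) The classes of $X$ lie on at most $4H$ main lines. Translate these by all vectors $\Gamma c_w$. The translate of a line of slope $b$ does not depend on $w_b$, so each line has at most $G^{M-1}$ translates. Take their intercepts.

(b) Give a segment a weight on each copy of $P_0$ that it meets. The weight is 1 if their intersection lies on a main line, and $M^2$ otherwise. By Lemma 2, each covered copy receives weight more than $\alpha H$. The total weight is therefore at least $\nu G^M\alpha H=G\alpha F\nu$.

Suppose a segment meets three copies in one cluster. The determinant of the three meeting points differs from $\Gamma^2$ times the determinant of the corresponding $c_w$ by at most $4\Gamma JH+2H^2<\Gamma^2$. So these $c_w$ are collinear. By Lemma 3, all copies met in this cluster lie on one axis, say of slope $b$.

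Two points of the segment in different copies then differ by $\Gamma\theta(1,b)+u$, where $\theta$ is a nonzero integer and $\|u\|_\infty<H$. In particular, the slope of the segment lies in $[M,3M]$. If two of its points in the same copy differ by $(d_x,d_y)$, collinearity gives
$$\Gamma\,|d_y-bd_x|\le2H^2<\Gamma.$$
Hence $d_y=bd_x$. The segment thus has weight 1 on each copy it meets, and weight at most $G$ on the cluster.

Now consider a segment of length $\lambda'$.

- If its slope lies in $[M,3M]$, it has weight at most $G$ per cluster. It cannot meet two clusters with the same first coordinate of $z$, as that requires a slope of absolute value at least $5M$. So its points in different clusters are at least $MK/2$ apart.
- Otherwise it meets at most two copies per cluster, and has weight at most $2M^2=G/M$ per cluster. Its points in different clusters are at least $K/2$ apart.

In both cases its total weight is at most $G(1+2\lambda'/(MK))$. Summing over the segments proves (b). ∎

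## 4 General case

We now place clusters at many scales. A single family of lines will cover all scales fractionally. An integral solution will be almost straight at some scale, where Lemma 4(b) applies.

### 4.1 Constructing the instance

Put
$$B=K+1,\qquad R=MK,\qquad k=8R^4,\qquad W=KB^k.$$
The days are the $T=B^k$ strings in $\{0,\dots,K\}^k$, in lexicographic order. For $0\le j\le k$, a string $\omega=(\omega_0,\dots,\omega_{j-1})$ defines a *window of level $j$*, consisting of the days with prefix $\omega$.

Let $r(\omega)=\sum_{l<j}\omega_lB^l$. The sites with window $\omega$ are
$$B^j(P+Kz)+(0,Kr(\omega)),\qquad z\in\{0,\dots,B^{k-j}-1\}^2.$$
The depot is the origin. All sites lie in the box $[0,W]\times[0,2W]$.

Level $j$ has $\nu_j=B^{2k-j}$ scaled clusters in total. Hence $B^{2k}\le n\le2KB^{2k}$, and
$$\log\log n=\Theta(\log K)=\Theta(M\log M).\tag{2}$$

### 4.2 A fractional solution

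**Lemma 5.** $\mathrm{LP}_1\le168\,FKB^{2k}$.

**Proof.** For an integer $a$ and a string $\omega$ of length $j$, put
$$L(a,\omega)=B^j(a+K\mathbb Z)+Kr(\omega).$$
Appending a digit $i$ and using $Ba=a+Ka$ gives
$$L(a,\omega i)=B^j\big(a+K(a+i+B\mathbb Z)\big)+Kr(\omega).$$
So the sets $L(a,\omega i)$, for $0\le i\le K$, partition $L(a,\omega)$. By induction, the sets $L(a,t)$ for the days $t$ of window $\omega$ partition $L(a,\omega)$.

For each day $t$, main slope $b$ and $a\in Y_b$, take the lines of slope $b$ with intercept in $L(a,t)$ that meet the box. These intercepts are $W$ apart and lie in $[-2MW,2W]$, so there are at most $3M$ of them.

For each such line, form a route on day $t$ that visits, in order, the sites on the line whose windows contain $t$. Its length is at most $3\sqrt5\,W<7W$. Give it weight $2/M$.

Let $(x,y)$ be a site with window $\omega$. By Lemma 4(a), there are at least $M/2$ slopes $b$ for which $y-bx\in L(a,\omega)$ for some $a\in Y_b$. For each of them, a route on a day of $\omega$ visits the site. The solution is therefore feasible. Its cost is at most
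$$B^k\cdot4F\cdot3M\cdot7W\cdot\frac2M=168\,FKB^{2k}.\qquad∎$$

### 4.3 Integral solutions

**Lemma 6.** $\mathrm{OPT}\ge\frac18\alpha MFKB^{2k}$.

**Proof.** Take an optimal solution, of length $\Lambda$. By concatenating and shortcutting, assume that there is at most one route per day and that each site is visited once, within its window.

Let $\Lambda_j$ be the total length after shortcutting all sites of level less than $j$. Since $\Lambda=\Lambda_0\ge\dots\ge\Lambda_k\ge0$, some $j<k$ satisfies
$$\Lambda_j-\Lambda_{j+1}\le\Lambda/k.$$
Fix this $j$, put $h=B^j$, and consider the routes that define $\Lambda_j$.

A *chain* is a maximal sequence of consecutive level-$j$ sites on a route. Each chain is preceded by the depot or by a site of higher level. So the number of chains is at most
$$B^k+|P|\sum_{i>j}\nu_i\le2\nu_j.$$
The sites of a chain share one window. They are therefore distinct points of a translate of $h\mathbb Z^2$.

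Call a step of a chain *long* if its length exceeds $Rh$. There are at most $\Lambda/(Rh)$ long steps. Call an interior site of a chain a *corner* if neither adjacent step is long and the site is not on the segment joining its two neighbours.

Let the two steps at a corner be $hu$ and $hv$. Then $u,v$ are nonzero integer vectors of length at most $R$. If $u\cdot v\le0$, then $|u||v|-u\cdot v\ge1$. Otherwise
$$|u||v|-u\cdot v=\frac{\det(u,v)^2}{|u||v|+u\cdot v}\ge\frac1{2R^2}.$$
In both cases, shortcutting the corner saves
$$h(|u|+|v|-|u+v|)=\frac{2h(|u||v|-u\cdot v)}{|u|+|v|+|u+v|}\ge\frac h{4R^3}.$$

We can choose at least half of the corners so that no two are adjacent. Their savings add up, and shortcutting them leaves length at least $\Lambda_{j+1}$. So there are at most $8R^3\Lambda/(kh)=\Lambda/(Rh)$ corners.

Delete the long steps and cut the chains at the corners. We obtain at most $2\nu_j+2\Lambda/(Rh)$ segments, some possibly single points, of total length at most $\Lambda$. Each segment belongs to one level-$j$ window, and the segments of a window cover its sites. Apply Lemma 4(b), scaled by $h$, to every window and add the inequalities:
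$$2\nu_j+\frac{4\Lambda}{Rh}\ge\alpha F\nu_j.$$
Since $\alpha F\ge4$, we get $\Lambda\ge\frac18\alpha FRh\nu_j=\frac18\alpha MFKB^{2k}$. ∎

### 4.4 Analysis

Lemmas 5 and 6 give $\mathrm{OPT}/\mathrm{LP}_1\ge\alpha M/1344=\Omega(M/\log M)$. With (2), this proves our main result.

**Theorem 7.** For arbitrarily large $n$, there is an instance of Formulation 1 with $n$ sites in the Euclidean plane such that
$$\frac{\mathrm{OPT}}{\mathrm{LP}_1}=\Omega\!\left(\frac{\log\log n}{(\log\log\log n)^2}\right).$$
The coordinates are integers in $[0,n]$, there are at most $n$ days, and any two windows are disjoint or nested.

**Corollary 8.** The same gap holds for the set-covering relaxation in continuous time, with unlimited fleet and capacity. Here a vehicle may leave the depot at any time, and then travels at unit speed without waiting until it returns.

**Proof.** Choose $A>\max(\mathrm{OPT},7W)$. Represent the day numbered $t$ by $[3tA,(3t+1)A]$. Represent each window by the smallest interval containing its days. Every route of Lemma 5 fits within its day, so the fractional solution remains feasible.

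A route of length less than $A$ meets at most one day. Assign it to that day, or to the preceding day if it meets none. Every window in which it serves a site contains the assigned day. So a solution of total length less than OPT would give one for the original instance. ∎

## 5 Constant-rate case

We now round Formulation 2. The notation of Sections 3 and 4 is no longer in use.

We may assume that the sites are distinct and differ from $D$. Let $\phi_i$ be the power of two in $[1/\tau_i,2/\tau_i)$.

A *cell* is a half-open dyadic square $X$ of side $|X|\ge\delta$ that contains a site and satisfies $D\notin3X$. Dilations are about the centre $(x_X,y_X)$. The number $\delta$ is a power of two, small enough that each site lies alone in a cell of side $\delta$. These cells are the *leaves*.

The cells form a forest of polynomial size. A maximal cell $X$ lies within distance $O(|X|)$ of $D$, so there are $O(1)$ maximal cells of each size. Let $\phi(X)$ be the largest $\phi_i$ of a site in $X$.

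### 5.1 Decomposing routes into strands

A *strand* consists of a cell $B$, its *home*, and the graph of a 2-Lipschitz function, either $y=g(x)$ or $x=g(y)$. Its cost is $|B|$. We describe the first orientation; the second is symmetric.

The *offset* of the strand at a cell $X$ is $|g(x_X)-y_X|$. The strand *serves* $X$ if $X\subseteq B$ and the offset is at most $4|X|$. A strand serving $X\subsetneq B$ also serves the parent of $X$.

**Lemma 9.** For every route $r$, there are strands of total cost $O(\ell(r))$ that serve all cells containing a site of $r$.

**Proof.** For a power of two $\rho$, a *$\rho$-arc* is a piece of $r$ that stays within $2\rho$ of its start and whose chord has length at least $\rho/2$. Write $|f|$ for the chord length of an arc $f$. Cutting $r$ at $D$ and at its farthest point from $D$ gives two $\rho$-arcs, for a suitable $\rho$.

Every $2\rho$-arc splits into $\rho$-arcs, its *children*, as follows. Starting from its beginning, repeatedly mark the first point at distance $\rho$ from the previous mark. If the end is within $\rho/2$ of the last mark, replace that mark by the end. Otherwise add the end as a mark. Continue splitting down to $\rho=\delta/4$.

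We group the arcs into *generations*. The two initial arcs each start one. In the generation started by $e$, descend from $e$ and stop at an arc if it has the finest scale, or if the directed chord of one of its children makes an angle greater than $15^\circ$ with that of $e$. In the second case, each child starts a new generation.

The chords of the stopping arcs are all within $60^\circ$ of one coordinate direction. They therefore form a 2-Lipschitz graph, which we extend by constants. It passes through the start of every arc in the generation.

Partition $e$ into the children of its stopping arcs and its stopping arcs of finest scale. Let $\theta_f$ be the angle between the chords of a part $f$ and of $e$, and put
$$\Delta(e)=\sum_f|f|-|e|=\sum_f|f|(1-\cos\theta_f).$$
A child's chord is at least $1/8$ of its parent's. So the stopping arcs that are not of finest scale have total chord length $O(\Delta(e))$. Their children have total chord length larger by at most $\Delta(e)$.

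The quantities $\Delta(e)$ telescope to at most $\ell(r)$. Hence the arcs that start generations have total chord length $O(\ell(r))$.

For a generation started by a $\rho$-arc, consider the cells of side at most $4\rho$ that meet this arc. Create one strand with the generation's graph for each inclusion-maximal such cell. Their total cost is $O(\rho)$.

Let $X$ contain a site of $r$. This site is at distance at least $|X|$ from $D$, so it lies on an $(|X|/4)$-arc of the subdivision. The start of that arc is within $|X|$ of the centre of $X$ in each coordinate. The graph of its generation thus has offset at most $3|X|$, and one of the generation's homes contains $X$. ∎

**Lemma 10.** In polynomial time we can find weighted strands, of total weighted cost $\Lambda=O(\mathrm{LP}_2)$, such that every cell $X$ is served by weight $w(X)\ge\phi(X)$.

**Proof.** Such weights exist by Lemma 9, applied to twice an optimal solution of $\mathrm{LP}_2$. We compute the cheapest weights by the ellipsoid method on the dual.

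For a fixed home and orientation, separation asks for a 2-Lipschitz graph meeting a maximum-weight subset of given vertical segments. If the segments met have lower ends $(x_j,a_j)$, then
$$g(x)=\max_j\,(a_j-2|x-x_j|)$$
also meets them. So only polynomially many heights matter at each abscissa, and a longest-path computation solves the problem. ∎

### 5.2 Choosing hubs

We select certain cells as *hubs*. Every maximal cell is a hub. Given a hub $H$ that is not a leaf, define its *sub-hubs* as follows.

For a cell $X\subsetneq H$, let

- $\mathrm{new}(X)$ be the weight of strands that serve $X$ and have home strictly inside $H$;
- $\mathrm{old}(X)$ be the weight of strands that serve $H$ and have offset at most $40|X|$ at $X$.

Then $w(X)\le\mathrm{new}(X)+\mathrm{old}(X)$.

Call a cell $Z\subsetneq H$ *bad* if $\mathrm{new}(Z)>\mathrm{old}(Z)$. Say that a bad cell $Z$ *covers* a cell $X\subsetneq H$ if $20X\subseteq20Z$. The sub-hubs of $H$ are the maximal cells strictly inside $H$ that are covered or are leaves. They partition the sites of $H$. We declare them hubs and recurse.

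**Lemma 11.** $\sum_{\text{hubs }H}w(H)|H|=O(\Lambda)$.

**Proof.** The maximal cells contribute at most $\Lambda$. A strand serves at most nine leaves in each column of its home, so the leaves contribute $O(\Lambda)$. It remains to bound the contribution of covered sub-hubs.

Fix $H$ and a strand. We claim that the sub-hubs served by the strand have projections of bounded overlap on its axis.

Let $X,X'$ be two of them with intersecting projections and $|X'|\le|X|$. Their centres differ by at most $5|X|+4|X'|$ in each coordinate. Suppose $|X'|\le|X|/16$. Then $X$ is not a leaf, so it is covered. The parent $Y$ of $X'$ satisfies $20Y\subseteq20X$, so $Y$ is covered too. This contradicts the maximality of $X'$. Thus $X$ and $X'$ have comparable sizes and are close to each other, which proves the claim.

Consequently, the sub-hubs served by one strand inside a square of side $a$ have total side $O(a)$.

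Let $E_H=\sum_X\mathrm{new}(X)|X|$, summed over the sub-hubs of $H$. A strand with home $B$ contributes $O(|B|)$ times its weight to $E_H$. It contributes only when $H$ is the smallest hub strictly containing $B$. Hence $\sum_HE_H=O(\Lambda)$.

Finally, consider the strands that serve both $H$ and a covered sub-hub $X$. Assign $X$ to a largest bad cell $Z$ covering it. This $Z$ is itself a sub-hub, because a bad cell covering a proper ancestor of $Z$ would be larger and would also cover $X$.

Since $X\subseteq20Z$, a strand serving $X$ has offset at most $34|Z|$ at $Z$. So it is counted in $\mathrm{old}(Z)$. By the claim, these strands contribute
$$O(\mathrm{old}(Z)|Z|)=O(\mathrm{new}(Z)|Z|)$$
over all sub-hubs assigned to $Z$. Summing over $Z$ gives $O(E_H)$. ∎

### 5.3 Assigning days

Let $\theta(t)\in[0,1)$ be obtained by reflecting the binary digits of $t$ about the binary point. For a dyadic interval $J\subseteq[0,1)$ of length $2^{-j}$, the days with $\theta(t)\in J$ form one residue class modulo $2^j$.

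We give every hub $H$ a dyadic interval $J_H\subseteq[0,1)$ of length $\phi(H)$. The hub is *active* on day $t$ if $\theta(t)\in J_H$. The intervals of the maximal cells are arbitrary.

Suppose $J_H$ has been chosen. Take the strands serving $H$ and multiply their weights by 8. For each orientation separately, let $g_c(x)$ be the least $y$ such that the strands with $g(x)\le y$ have weight greater than $c$. Here $c$ ranges from 0 up to, but excluding, the total weight of that orientation. Each $g_c$ is 2-Lipschitz and has offset at most $4|H|$ at $H$.

Let $X$ be a sub-hub of $H$, with parent cell $Y$. Either $Y=H$ or $Y$ is not bad. In both cases, strands serving $H$ of original weight at least $\phi(X)/2$ have offset at most $40|Y|$ at $Y$. One orientation accounts for at least half of this weight.

For that orientation, the values $c$ for which $g_c$ has offset at most $40|Y|$ at $Y$ form an interval of length at least $2\phi(X)$. Choose within it a dyadic interval $J'_X$ of length $\phi(X)$. Let $J_X\subseteq J_H$ be the translate of $J'_X$ by an integer multiple of $\phi(H)$.

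A site is visited exactly on the days when its leaf is active.

### 5.4 Analysis

**Theorem 12.** For Formulation 2 with rational coordinates in the Euclidean plane, a polynomial-time algorithm finds integers $a_i$ and powers of two $p_i\le\tau_i$ with the following property. Visiting site $i$ on the days $t\equiv a_i\pmod{p_i}$ has average daily length $O(\mathrm{LP}_2)$. Each day's route can be computed in polynomial time. In particular, the relaxation has constant gap, and the algorithm is a constant-factor approximation.

**Proof.** The construction gives $p_i=1/\phi_i\le\tau_i$, so the schedule is feasible. For each day $t$, we draw a connected figure containing the depot and all sites due that day.

1. Join the centre of each active maximal cell to $D$.
2. For each active hub $H$ that is not a leaf, and both orientations, draw all curves $g_c$ with $c\equiv\theta(t)\pmod{\phi(H)}$ over the projection of $H$. Join each curve to the centre of $H$.
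3. For each active sub-hub $X$ of $H$, one of the drawn curves has $c\in J'_X$. Join the centre of $X$ to that curve, at cost $O(|X|)$.
4. Join each active leaf to its site.

Since $J_X\subseteq J_H$, the figure is connected.

A hub $H$ is active on a fraction $\phi(H)$ of the days. On each such day it draws at most $8w(H)/\phi(H)+2$ curves, each costing $O(|H|)$. Its other connections cost $O(|H|)$. Since $w(H)\ge\phi(H)$, its average cost is $O(w(H)|H|)$. Lemmas 10 and 11 bound the total by $O(\mathrm{LP}_2)$.

Doubling a minimum spanning tree of the depot and the due sites gives a route within a constant factor of the figure's length. The algorithm computes only the polynomially many strand weights, hubs and intervals. The figure is needed only for the analysis. ∎

## 6 Conclusions and Future Work

With time windows, the set-covering relaxation is almost as weak in the Euclidean plane as in an arbitrary metric. With constant production rates, its planar gap is constant. We have not optimized the constants in either result.

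Theorem 7 leaves a factor of $(\log\log\log n)^2$ between the lower and upper bounds on the gap. It also leaves open whether the planar time-window problem has a constant-factor approximation by another method. The clusters in our construction have only polylogarithmic size, so a relaxation that treats small clusters exactly may be a useful starting point.
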